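\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title[A Sharp Threshold for the Uniqueness of a Nash Equilibrium]{A Sharp Threshold for the Uniqueness of a Nash Equilibrium in Dilute Mean Field Games with Short-Range Attraction and Diverse Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study deterministic mean field games on $\R^d$ with quadratic control cost and a pair interaction of finite range. Each player has a preferred velocity, drawn independently of the initial position. Suppose that the law of these velocities has finite variance and gives mass $o(r^2)$, uniformly, to balls of radius $r$, and that the initial population is dilute on the scale of the interaction. For radial attractive interactions without terminal cost, we find the exact depth of attraction below which the Nash equilibrium is unique on every horizon, and above which uniqueness fails on all long horizons. We also show, for $d\ge3$, that all sufficiently weak finite-range interactions give uniqueness for every horizon and every initial distribution if and only if the velocity law gives mass $O(r^2)$ to balls of radius $r$.
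\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Block and Reyes Rivas \cite{BR} study deterministic mean field games with pair interactions that need not be convex. They observe that, by the Poincar\'e inequality, the kinetic part of the action compensates for the interactions when the horizon $T$ is small. For a non-convex interaction this compensation is lost as $T$ grows. We ask what decides uniqueness when $T$ is unrestricted.

\smallskip

We answer this for the quadratic Lagrangian and interactions of finite range $\ell$, when each player has a preferred velocity, drawn from a law $\nu$ independently of the starting point. The preferences add only an affine term to the action, so they do nothing for its convexity. They do, however, make the population spread out. If the mass in any ball of radius $\ell$ decays like $t^{-2}$, then the Poincar\'e inequality can be replaced by Hardy's inequality, whose constant does not depend on $T$. The difficulty is to prove this decay for \emph{every} equilibrium, since players who expect a crowd may choose to form one.

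\smallskip

The main result, Theorem \ref{thm:sharp}, identifies the threshold at which this happens:
\begin{equation}\label{eq:Dc}
D_c=\inf\left\{\frac{\int|w-a|^2\,d\lambda(w)}{\lambda(\R^d)^2}\;:\;a\in\R^d,\ 0\le\lambda\le\nu,\ \lambda\neq0\right\}.
\end{equation}
Suppose that $\nu$ has finite variance and gives mass $o(r^2)$ to balls of radius $r$; the latter holds for any bounded density when $d\geq3$. Suppose also that there is no terminal cost, and that the initial distribution gives little mass to balls of radius $\ell$. For a radial attractive interaction of depth $D$, the equilibrium is then unique on every horizon if $D<D_c$, and there are at least two equilibria on every long horizon if $D>D_c$. For a general even interaction we locate the threshold within a factor of two.

Two further results need no dilution. Theorem \ref{thm:horizon} replaces $T$ in a smallness condition like that of \cite{BR} by an effective horizon, which stays bounded if $\nu$ gives mass $O(r^2)$ to balls of radius $r$. Theorem \ref{thm:necessary} shows that for $d\ge3$ this condition on $\nu$ is also necessary for all weak interactions to give uniqueness on every horizon.

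\smallskip

In earlier work, uniqueness on arbitrary horizons usually comes from a monotonicity condition: that of Lasry and Lions \cite{LL}, displacement monotonicity \cite{GaM,MM}, or the alternatives in \cite{GrM,BM}. A nonzero attractive interaction of finite range satisfies neither of the first two, and we use no such condition. Noise can absorb a mild failure of monotonicity \cite{CP}. For games with noise and local aggregation on $\R^d$, Cirant and Ghilli \cite{CG} use energy and virial identities to prove existence on all horizons for weak coupling, and non-existence on long horizons for strong coupling, with a gap between the two regimes. The closest phase transitions are those of the Kuramoto game, which has noise and discounting and is posed on the circle \cite{CCS1,CCS2}. Our preferred velocities correspond to the intrinsic frequencies of \cite{CCS2}. An exact uniqueness threshold is known for a two-state version of that game \cite{HS}. We know of no earlier exact threshold, or uniqueness theorem based on dispersion, for the games considered here.

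\smallskip

Several ideas are borrowed. That heterogeneity can remove multiple equilibria is known in economics \cite{HVW}. Dispersion by free streaming underlies the small-data theory of the Vlasov equation \cite{BD}. Our comparison of two players is a form of the exchange argument of optimal transport. The proof of the exact threshold follows the compactness and rigidity scheme of Kenig and Merle \cite{KM}, and uses a Morawetz-type estimate of a kind that is standard in many-body scattering \cite{DG}.

\section{Initial Assumptions}

A player has a starting point $x\in\R^d$ and a preferred velocity $w\in\R^d$. The pair $(x,w)$ has law $\mu\otimes\nu$, where $\mu$ and $\nu$ are Borel probability measures. The player's Lagrangian is $\frac12|v-w|^2$, so identical players correspond to $\nu=\delta_0$. Positions are prescribed at time $0$, which reverses the time convention of \cite{BR}.

We write $B_r(z)$ for the open ball, $B_r=B_r(0)$, and $\osc f=\sup f-\inf f$. The symbol $\|\cdot\|$ denotes the supremum norm, with the operator norm on matrices. The running and terminal interactions $\Phi,\Psi\in C^2(\R^d)$ are even and vanish outside $B_\ell$. Set
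\begin{equation*}
k=\|\nabla^2\Phi\|+\frac1T\|\nabla^2\Psi\|.
\end{equation*}
Taylor's formula at a nearest point of $\partial B_\ell$ gives
\begin{equation}\label{eq:taylor}
\|\nabla\Phi\|\le\ell\|\nabla^2\Phi\|,\qquad \osc\Phi\le2\|\Phi\|\le\ell^2\|\nabla^2\Phi\|,
\end{equation}
and likewise for $\Psi$.

The concentration function of a measure $\rho$ is $Q_\rho(r)=\sup_z\rho(B_r(z))$. We measure the diversity of the players by
\begin{equation*}
\Theta=\sup_{r>0}\frac{Q_\nu(r)}{r^2}\in(0,\infty],\qquad
\tau^2=\sup_{0<t\le T}t^2Q_\nu(\ell/t)\le\min\{T^2,\ell^2\Theta\},
\end{equation*}
and we call $\tau$ the \emph{effective horizon}. The constant in (\ref{eq:Dc}) satisfies
\begin{equation}\label{eq:DcTheta}
\frac1{2\Theta}\le D_c\le\frac1\Theta .
\end{equation}
For the upper bound, take $\lambda=\nu|_{B_r(a)}$. For the lower bound, if $\lambda\le\nu$ has mass $q$, then $\int|w-a|^2d\lambda\ge\int_0^\infty(q-\Theta u)^+du=q^2/(2\Theta)$.

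\section{A Unique Nash Equilibrium}

A \emph{plan} is a probability measure $\eta$ on pairs $(w,\gamma)\in\R^d\times C([0,T];\R^d)$ under which $(\gamma(0),w)$ has law $\mu\otimes\nu$. Let $m_t$ be the law of $\gamma(t)$, and define
\begin{equation*}
F(t,\cdot)=\Phi*m_t,\qquad G=\Psi*m_T,\qquad M(t)=Q_{m_t}(\ell).
\end{equation*}
Thus $M(t)$ is the size of the largest crowd at time $t$, and $\osc F(t,\cdot)\le M(t)\osc\Phi$. The cost of a player facing $\eta$ is
\begin{equation*}
J_\eta(w,\gamma)=\int_0^T\Big(\frac12|\dot\gamma-w|^2+F(t,\gamma)\Big)dt+G(\gamma(T)),
\end{equation*}
with value $+\infty$ if $\gamma\notin H^1$. A pair $(w,\gamma)$ is \emph{optimal} if $\gamma$ minimizes $J_\eta(w,\cdot)$ among paths with the same starting point. A \emph{best response} to $\eta$ is a plan concentrated on optimal pairs, and $\eta$ is a \emph{Nash equilibrium} if it is a best response to itself. It is \emph{pure} if $\gamma$ is almost surely a function of $(\gamma(0),w)$. Uniqueness is always meant among all equilibria, pure or not.

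Optimal paths exist by the direct method, and they satisfy the Euler--Lagrange equation
\begin{equation}\label{eq:EL}
\ddot\gamma=\nabla F(t,\gamma),\qquad\dot\gamma(T)=w-\nabla G(\gamma(T)).
\end{equation}
Hence every best response lies in the set $\mathcal P$ of plans under which $\gamma(t)-tw$ is Lipschitz with constant $T\|\nabla\Phi\|+\|\nabla\Psi\|$. This set is convex and narrowly compact. The \emph{action} of a plan is
\begin{equation*}
\cB(\eta)=\frac12\int\!\!\int_0^T|\dot\gamma-w|^2\,dt\,d\eta+\frac12\int_0^T\!\!\int F(t,\cdot)\,dm_t\,dt+\frac12\int G\,dm_T .
\end{equation*}
We will use two standard ways of producing equilibria.

\begin{proposition}\label{prop:exist}
\begin{enumerate}
\item[(i)] The action has a minimizer, and every minimizer is a Nash equilibrium.
\item[(ii)] Let $\mathcal K$ be a nonempty, convex, narrowly closed set of plans that contains every best response to each of its elements. Then $\mathcal K$ contains a Nash equilibrium.
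\end{enumerate}
\end{proposition}

\begin{proof}
The optimal pairs form a closed set with a nonempty compact section over each $(x,w)$. By measurable selection, best responses exist. They are exactly the plans $\eta'$ that minimize $\int J_\eta\,d\eta'$.

(i) The kinetic term of $\cB$ is lower semicontinuous and has tight sublevel sets. The other terms are bounded and continuous, so a minimizer $\eta$ exists. Let $\eta'$ be a best response to it. Since the interactions are even, the derivative of $\cB$ at $\eta$ in the direction $\eta'-\eta$ is $\int J_\eta\,d(\eta'-\eta)$. This is nonnegative, so $\eta$ is also a best response.

(ii) If $\eta_n\to\eta$ narrowly, then $F_n\to F$ and $G_n\to G$ uniformly, because $\Phi$ and $\Psi$ are bounded and Lipschitz. Also $J_\eta$ is lower semicontinuous and bounded below. Therefore any limit of best responses to $\eta_n$ is a best response to $\eta$. The best response correspondence on the nonempty compact convex set $\mathcal K\cap\mathcal P$ thus has a closed graph and nonempty convex values. Such a correspondence has a fixed point by the Kakutani--Fan--Glicksberg theorem \cite{Gl}.
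\end{proof}

The next theorem reduces uniqueness to a decay estimate. It uses the compensation idea of \cite{BR}, but it involves only the two equilibria and not the paths between them.

\begin{theorem}\label{thm:hardy}
Suppose $16kA<1$. There is at most one Nash equilibrium with $M(t)\le A/t^2$ on $(0,T]$, and such an equilibrium is pure.
\end{theorem}

\begin{proof}
Take two such equilibria, possibly equal. Realize them as $(w,X)$ and $(w,Y)$ with $X(0)=Y(0)=x$, and with $X,Y$ conditionally independent given $(x,w)$. Put $Z=X-Y$, and let a tilde denote an independent copy. Both $Z$ and $\dot Z$ are bounded. At each time,
\begin{equation*}
|\nabla\Phi(X-\tilde X)-\nabla\Phi(Y-\tilde Y)|\le\|\nabla^2\Phi\|\big(\mathbf 1_{|X-\tilde X|<\ell}+\mathbf 1_{|Y-\tilde Y|<\ell}\big)|Z-\tilde Z| .
\end{equation*}
We have $|Z||Z-\tilde Z|\le\frac32|Z|^2+\frac12|\tilde Z|^2$. Conditionally on either copy, each indicator has expectation at most $A/t^2$. By (\ref{eq:EL}), and the same estimate for $\Psi$,
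\begin{equation*}
\E|\langle Z(t),\ddot Z(t)\rangle|\le\frac{4A\|\nabla^2\Phi\|}{t^2}\E|Z(t)|^2,\qquad
\E|\langle Z(T),\dot Z(T)\rangle|\le\frac{4A\|\nabla^2\Psi\|}{T^2}\E|Z(T)|^2 .
\end{equation*}
As $Z(0)=0$, the Hardy and Cauchy--Schwarz inequalities give
\begin{equation*}
\int_0^T\frac{|Z|^2}{t^2}\,dt\le4\int_0^T|\dot Z|^2dt,\qquad|Z(T)|^2\le T\int_0^T|\dot Z|^2dt .
\end{equation*}
Integrating by parts,
\begin{equation*}
\E\int_0^T|\dot Z|^2dt=\E\langle Z(T),\dot Z(T)\rangle-\E\int_0^T\langle Z,\ddot Z\rangle\,dt\le16kA\;\E\int_0^T|\dot Z|^2dt .
\end{equation*}
Hence $X=Y$ almost surely. Since $X$ and $Y$ are conditionally independent, their common conditional law is a point mass.
\end{proof}

\section{The Dispersion of Nash Equilibria}

\subsection{Exchanging Paths}

Fix a plan $\eta$ and set
\begin{equation*}
\beta(t)=\int_t^T\osc F(\sigma,\cdot)\,d\sigma+\osc G .
\end{equation*}
This bounds what a player can gain from the interactions after time $t$. A player may always continue with velocity $w$, so every optimal pair satisfies
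\begin{equation}\label{eq:basic}
\frac12\int_t^T|\dot\gamma-w|^2\,d\sigma\le\beta(t).
\end{equation}
In particular $|\gamma(t)-x-tw|\le\sqrt{2t\beta(0)}$. Write $M'$ for the crowd size of a best response to $\eta$. Since $x$ is independent of $w$,
\begin{equation}\label{eq:early}
M'(t)\le Q_\mu\big(\ell+\sqrt{2t\beta(0)}\big).
\end{equation}
This is useful at early times. At late times we compare two players who start at the same point.

\begin{lemma}\label{lem:exchange}
Let $(w,\gamma)$ and $(\bar w,\bar\gamma)$ be optimal, with $\gamma(0)=\bar\gamma(0)$. Let $0<s\le t\le T$ and put $\zeta(\sigma)=\gamma(t-s)+(\sigma-t+s)\bar w$. Then
\begin{equation*}
\frac12\int_{t-s}^t|\dot\gamma-\bar w|^2d\sigma\le\int_{t-s}^t\big(F(\sigma,\zeta)-F(\sigma,\gamma)\big)d\sigma+\langle\bar w-w,\bar\gamma(t)-\gamma(t)\rangle+2\beta(t).
\end{equation*}
\end{lemma}

\begin{proof}
Let $I(v,\xi)=\int_0^t\big(\frac12|\dot\xi-v|^2+F(\sigma,\xi)\big)d\sigma$. The player $\bar w$ could follow $\gamma$ until time $t-s$, and $\zeta$ afterwards. This has no kinetic cost after $t-s$, so
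\begin{equation*}
I(\bar w,\bar\gamma)\le I(\bar w,\gamma)-\int_{t-s}^t\Big(\frac12|\dot\gamma-\bar w|^2+F(\sigma,\gamma)-F(\sigma,\zeta)\Big)d\sigma+\beta(t).
\end{equation*}
The player $w$ could follow $\bar\gamma$ until time $t$ and then move with velocity $w$. Hence $I(w,\gamma)\le I(w,\bar\gamma)+\beta(t)$. Add the two inequalities and use
\begin{equation*}
I(\bar w,\gamma)-I(\bar w,\bar\gamma)+I(w,\bar\gamma)-I(w,\gamma)=\langle\bar w-w,\bar\gamma(t)-\gamma(t)\rangle.\qedhere
\end{equation*}
\end{proof}

\begin{proposition}\label{prop:dispersion}
Let $0\le t_0<T$, and assume that $t_0=0$ or $\Psi=0$. If $M(t)\le A/(t-t_0)^2$ on $(t_0,T]$, then every best response to $\eta$ satisfies
\begin{equation*}
M'(t)\le Q_\nu\left(\frac{16\ell\sqrt{1+kA}}{t-t_0}\right),\qquad t_0<t\le T.
\end{equation*}
\end{proposition}

\begin{proof}
Put $s=(t-t_0)/2$ and $\alpha=\beta(t-s)$. By (\ref{eq:taylor}), $\alpha\le\ell^2kA/s$. Fix $x$ and $z$, and consider two optimal pairs that start at $x$ and lie in $B_\ell(z)$ at time $t$. Suppose $u=|w-\bar w|>0$. The right side in Lemma \ref{lem:exchange} is less than $2\ell u+2\alpha$. Together with (\ref{eq:basic}), this gives
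\begin{equation*}
su^2\le2\int_{t-s}^t\big(|\dot\gamma-w|^2+|\dot\gamma-\bar w|^2\big)d\sigma<12\alpha+8\ell u\le12\alpha+\frac{su^2}2+\frac{32\ell^2}s .
\end{equation*}
Hence $u<8\ell\sqrt{1+kA}/s$. All players who start at $x$ and lie in $B_\ell(z)$ at time $t$ therefore have their preferred velocities in one ball of this radius. The conditional law of $w$ given $x$ is $\nu$, so integrating in $x$ gives the result.
\end{proof}

\subsection{Existence and Uniqueness}

\begin{theorem}\label{thm:horizon}
Let $d\ge1$, let $\mu$ and $\nu$ be arbitrary, and suppose that
\begin{equation}\label{eq:small}
\tau^2\Big(\|\nabla^2\Phi\|+\frac1T\|\nabla^2\Psi\|\Big)\le10^{-4}.
\end{equation}
Then the game has exactly one Nash equilibrium. It is pure, and $M(t)\le300\,\tau^2/t^2$. In particular, if $\Psi=0$ and $\ell^2\|\nabla^2\Phi\|\le10^{-4}/\Theta$, this holds for every $T$.
\end{theorem}

\begin{proof}
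An equilibrium exists by Proposition \ref{prop:exist}. For any equilibrium, let $A=\sup_tt^2M(t)$, which is at most $T^2$. By the definition of $\tau$, we have $Q_\nu(r)\le\tau^2r^2/\ell^2$ for $r\ge\ell/T$. Proposition \ref{prop:dispersion} then gives
\begin{equation*}
A\le256\,\tau^2(1+kA).
\end{equation*}
By (\ref{eq:small}), $A\le300\,\tau^2$. Since $16k\cdot300\,\tau^2<1$, Theorem \ref{thm:hardy} applies.
\end{proof}

For identical players $\tau=T$, and (\ref{eq:small}) is the condition of \cite{BR} for our Lagrangian, up to the numerical constant.

\section{The Critical Depth}

We now allow interactions of any strength. In this section
\begin{equation*}
\Psi=0,\qquad\Phi=\phi(\cdot/\ell),
\end{equation*}
where $\phi\in C^2(\R^d)$ is even and vanishes outside $B_1$. Its \emph{depth} is
\begin{equation*}
D=\sup\left\{-\iint\phi(y-z)\,d\rho(y)\,d\rho(z):\rho\text{ a probability measure}\right\}\ge0 .
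\end{equation*}
We call $\phi$ \emph{attractive} if $\phi(z)$ is a nondecreasing function of $|z|$. In that case $\phi\le0$ and $D=-\phi(0)$.

\begin{theorem}\label{thm:sharp}
Assume that
\begin{equation}\label{eq:spread}
\int|w|^2\,d\nu<\infty\qquad\text{and}\qquad Q_\nu(r)=o(r^2)\quad\text{as }r\to0 .
\end{equation}
There are constants $C,\delta_0>0$, depending only on $\phi$ and $\nu$, with the following properties.
\begin{enumerate}
\item[(a)] Suppose that $\phi$ is attractive and $D<D_c$, or that $\phi$ is arbitrary and $D<D_c/2$. Then for all $\mu$, $\ell$ and $T$, every Nash equilibrium satisfies $M(t)\le C\ell^2/t^2$. If $Q_\mu(\ell)\le\delta_0$, then for every $T$ there is exactly one Nash equilibrium, and it is pure.
\item[(b)] Suppose that $D>D_c$. For all $\mu$ and $\ell$ there is $c>0$ such that, for all large $T$, some Nash equilibrium satisfies $\frac1T\int_0^TM\,dt\ge c$. If $Q_\mu(\ell)\le\delta_0$, then for every $T$ there is also a Nash equilibrium with $M(t)\le\ell^2/t^2$, so there are at least two for all large $T$.
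\end{enumerate}
\end{theorem}

The condition $Q_\mu(\ell)\le\delta_0$ holds for every non-atomic $\mu$ once $\ell$ is small. Under (\ref{eq:spread}) we have $\Theta<\infty$, so $D_c>0$. Part (a) therefore covers every $\phi\ge0$, whatever its size and whether or not it is positive definite, because then $D=0$.

As an example, let $\nu$ be uniform on $B_b$ with $d\geq 3$. Among measures $\lambda\le\nu$ of mass $q$, the smallest second moment about a point is attained on a ball and equals $\frac d{d+2}b^2q^{1+2/d}$. Hence
\begin{equation*}
D_c=\frac d{d+2}\,b^2 .
\end{equation*}
Individual incentives alone would suggest a smaller value. If $\phi$ is attractive and the whole population rests at one point, each member pays $\frac12|w|^2-D$ per unit time, which is better than moving alone as soon as $D>b^2/2$. Yet for $b^2/2<D<D_c$ no equilibrium contains a lasting crowd. The obstruction is conservation of energy (Claim \ref{claim:energy} below).

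Dividing time and space by $\ell$ leaves velocities unchanged and divides all costs by $\ell$. In the next two subsections we therefore take $\ell=1$, so that $k=\|\nabla^2\phi\|$, and we assume (\ref{eq:spread}). We fix
\begin{equation*}
\varepsilon=\frac1{16k+1}.
\end{equation*}

\subsection{The Dispersion of Small Crowds}

\begin{lemma}\label{lem:gap}
There is $\delta>0$, depending only on $\phi$ and $\nu$, such that any Nash equilibrium with $M\le\delta$ on $(t_0,T]$ satisfies $M(t)\le\varepsilon/(t-t_0)^2$ there.
\end{lemma}

\begin{proof}
Put $K=512(k+1/\varepsilon)$. By (\ref{eq:spread}) we can choose $\delta$ so that $Q_\nu(\sqrt{Ku})<u$ for $0<u\le\delta$. Let $A=\sup_{t>t_0}(t-t_0)^2M(t)$ and suppose $A>\varepsilon$. Pick $t>t_0$ with $(t-t_0)^2M(t)\ge A/2$. Then
\begin{equation*}
\frac{256(1+kA)}{(t-t_0)^2}\le\frac{256(k+1/\varepsilon)A}{(t-t_0)^2}\le KM(t).
\end{equation*}
Proposition \ref{prop:dispersion} gives $M(t)\le Q_\nu(\sqrt{KM(t)})$ with $0<M(t)\le\delta$, a contradiction.
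\end{proof}

\begin{proposition}\label{prop:dispersing}
If $Q_\mu(1)$ is small enough in terms of $\phi$ and $\nu$, then for every $T$ there is a Nash equilibrium with $M(t)\le\varepsilon/t^2$.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the set of plans with $M(t)\le\varepsilon/t^2$ on $(0,T]$. It is convex, and it is closed because our balls are open. Choose $t_1$ so that $Q_\nu(32/t)\le\varepsilon/t^2$ for $t\ge t_1$. A covering argument gives
\begin{equation}\label{eq:cover}
Q_\mu(R)\le(1+2R)^dQ_\mu(1),
\end{equation}
so we may assume $Q_\mu(1+2\sqrt{kt_1})\le\varepsilon/t_1^2$.

Let $\eta\in\mathcal K$. Then $\beta(0)\le k\int_0^\infty\min\{1,t^{-2}\}\,dt=2k$. Any best response satisfies $M'(t)\le\varepsilon/t^2$, by (\ref{eq:early}) when $t\le t_1$ and by Proposition \ref{prop:dispersion} when $t\ge t_1$. The plan $\gamma(t)=x+tw$ has $M(t)\le\min\{Q_\mu(1),Q_\nu(1/t)\}$, so $\mathcal K$ is nonempty. Now apply Proposition \ref{prop:exist}(ii).
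\end{proof}

\subsection{The Absence of Late Crowds}

The following is the main step. We look at an equilibrium from the last time at which it has a crowd of size $\delta$, and show that this crowd cannot have an arbitrarily long past.

\begin{proposition}\label{prop:last}
Under either hypothesis of Theorem \ref{thm:sharp}(a) there is $t_*>0$, depending only on $\phi$ and $\nu$, such that for all $\mu$ and $T$, every Nash equilibrium satisfies $M(t)\le\delta$ for $t_*<t\le T$. Here $\delta$ is the constant of Lemma \ref{lem:gap}.
\end{proposition}

\begin{proof}
Suppose not. Then there are equilibria $\eta_n$, with data $\mu_n$ and $T_n$, such that $\sup\{t:M_n(t)>\delta\}\to\infty$. Choose $t_n$ within distance $1$ of this supremum, and a ball $B_1(z_n)$ that has mass greater than $\delta$ at time $t_n$.

Translate $(t_n,z_n)$ to $(0,0)$. The $n$th game now takes place on $[-t_n,S_n]$, where $S_n=T_n-t_n$, and we may assume $S_n\to S\in[0,\infty]$. In the new time variable, Lemma \ref{lem:gap} gives $M_n(t)\le(t-1)^{-2}$ for $t>1$. Since also $M_n\le1$,
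\begin{equation}\label{eq:future}
M_n(t)\le\frac9{(1+t)^2}\quad(0\le t\le S_n),\qquad\beta_n(-s)\le k(s+9)\quad(0\le s\le t_n).
\end{equation}

We first construct a limit. Extend the optimal paths affinely to $C^1$ paths on $\R$. By (\ref{eq:taylor}), (\ref{eq:EL}) and (\ref{eq:future}), all optimal pairs belong to
\begin{equation*}
\cX=\Big\{(w,\gamma)\in\R^d\times C^1(\R;\R^d):\ \dot\gamma\text{ is $k$-Lipschitz},\ |\dot\gamma(t)-w|\le\frac{9k}{1+t}\text{ for }t\ge0\Big\}.
\end{equation*}
Give the paths the topology of local $C^1$ convergence. The sets $\cX_R=\{(w,\gamma)\in\cX:|w|\le R,\ |\gamma(0)|\le R\}$ are compact, so $\cX$ is locally compact. Along a subsequence, $\eta_n$ converges vaguely to a measure $\Pi$ whose $w$-marginal is at most $\nu$.

For $\psi\in C_c(\R^d)$ and fixed $t$, the integrals of $\psi(\gamma(t))$ also converge. Indeed, this function has compact support once it is cut off in $w$, and every $\eta_n$ has $w$-marginal $\nu$. It follows that $p=\Pi(\cX)$ lies in $[\delta,1]$. It also follows that, for each $t<S$,
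\begin{equation*}
F_n(t,y)\to F(t,y)\coloneqq\int\phi(y-\gamma(t))\,d\Pi,\qquad\nabla F_n(t,y)\to\nabla F(t,y).
\end{equation*}
These functions are uniformly bounded and uniformly Lipschitz in $y$, so the convergence is locally uniform in $y$. Every point of the support of $\Pi$ is a limit of optimal pairs. Passing to the limit in (\ref{eq:EL}) and (\ref{eq:basic}), we obtain, for $\Pi$-almost every pair,
\begin{equation}\label{eq:limit}
\ddot\gamma=\nabla F(t,\gamma)\ \text{ on }(-\infty,S),\qquad\lim_{t\uparrow S}\dot\gamma(t)=w,\qquad\frac1s\int_{-s}^0|\dot\gamma-w|^2dt\le20k\ \text{ for }s\ge1.
\end{equation}

Let
\begin{equation*}
g_s(\gamma)=-\frac1s\int_{-s}^0F(t,\gamma(t))\,dt
\end{equation*}
be the average past gain of a player, and define $g_s^n$ in the same way from $F_n$. Then $|g_s|\le k$, and for fixed $s$ we have $g^n_s\to g_s$ uniformly on each $\cX_R$.

\begin{claim}\label{claim:gain}
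As $s\to\infty$, uniformly over Borel functions $f:\cX\to[0,1]$,
\begin{equation*}
\frac{D_c}2\Big(\int f\,d\Pi\Big)^2\le\int f^2g_s\,d\Pi+o(1).
\end{equation*}
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:gain}]
Fix $R$ and $s$, and take $n$ with $t_n\ge s$. Disintegrate $\eta_n$ with respect to the starting point $x=\gamma(-t_n)$. Almost every conditional measure $\eta_{n,x}$ has $w$-marginal $\nu$ and is concentrated on optimal pairs starting at $x$. Fix such an $x$ and put $q=\eta_{n,x}(\cX_R)$.

Let $(w,\gamma)\in\cX_R$ be optimal and start at $x$. Apply Lemma \ref{lem:exchange} on $[-s,0]$, and integrate over $(\bar w,\bar\gamma)\in\cX_R$ against $\eta_{n,x}$. The $\bar w$-marginal of this restricted measure is at most $\nu$ and has mass $q$. By (\ref{eq:Dc}) with $a=\dot\gamma(t)$, the left side is at least $\frac s2D_cq^2$. On the right, the inner product is at most $4R^2$, and $2\beta_n(0)\le18k$. Finally,
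\begin{equation*}
\int_{-s}^0\!\int\big|F_n\big(t,\gamma(-s)+(t+s)\bar w\big)\big|\,d\nu(\bar w)\,dt\le\|\phi\|\int_0^\infty Q_\nu(1/\sigma)\,d\sigma\le2\|\phi\|\sqrt\Theta .
\end{equation*}
Thus, with $C_R$ independent of $n$, $x$ and $s$,
\begin{equation*}
\frac{D_c}2q^2\le q\,g^n_s(\gamma)+\frac{C_R}s .
\end{equation*}

Suppose first that $f$ is continuous and supported in $\cX_R$. If $q>0$, multiply by $f^2/q$ and integrate against $\eta_{n,x}$. Since $(\int f\,d\eta_{n,x})^2\le q\int f^2d\eta_{n,x}$, we get
\begin{equation*}
\frac{D_c}2\Big(\int f\,d\eta_{n,x}\Big)^2\le\int f^2g_s^n\,d\eta_{n,x}+\frac{C_R}s .
\end{equation*}
This is also true if $q=0$. Integrate in $x$, use Jensen's inequality, and let $n\to\infty$. We obtain the claimed inequality with error $C_R/s$. By approximation in $L^1(\Pi)$, it holds with the same error for Borel $f$ vanishing outside $\cX_{R-1}$. For general $f$, the error is therefore at most $C_R/s+(D_c+k)\,\Pi(\cX\setminus\cX_{R-1})$. Let $s\to\infty$ and then $R\to\infty$.
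\end{proof}

The definition of $D$ gives $\int g_s\,d\Pi\le Dp^2$. Taking $f=1$ in Claim \ref{claim:gain}, we find $D\ge D_c/2$. This completes the proof under the hypothesis $D<D_c/2$.

From now on $\phi$ is attractive and $D<D_c$. We will show that in the distant past the population $\Pi$ splits into two groups, which recovers the factor of two.

\begin{claim}\label{claim:energy}
The integrals $\int|\dot\gamma(t)|^2d\Pi$ are bounded for $t<0$. Moreover, for all $t<0$ and $a\in\R^d$,
\begin{equation*}
\int|\dot\gamma(t)-a|^2\,d\Pi\ge(D_c-D)p^2 .
\end{equation*}
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:energy}]
Consider
\begin{equation*}
\mathcal E(t)=\int|\dot\gamma(t)-a|^2\,d\Pi-\iint\phi(\gamma(t)-\bar\gamma(t))\,d\Pi\,d\Pi .
\end{equation*}
We may differentiate under the integrals, because $w\in L^2(\Pi)$ and $\dot\gamma-w$ is bounded on $\cX$, locally uniformly in time. By (\ref{eq:limit}) and the oddness of $\nabla\phi$, the function $\mathcal E$ is constant on $(-\infty,S)$. Its second term, including the sign, lies in $[0,Dp^2]$. Letting $t\uparrow S$ gives $\mathcal E\ge\int|w-a|^2d\Pi\ge D_cp^2$. Both assertions follow.
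\end{proof}

For $s\ge1$, define the mean past velocity and the deviation from it:
\begin{equation*}
V_s=\frac{\gamma(0)-\gamma(-s)}s,\qquad e_s=\frac1s\int_{-s}^0|\dot\gamma-V_s|^2dt .
\end{equation*}
For every $a\in\R^d$,
\begin{equation}\label{eq:variance}
\frac1s\int_{-s}^0|\dot\gamma-a|^2dt=e_s+|V_s-a|^2 .
\end{equation}
In particular, $e_s+|V_s-w|^2\le20k$ by (\ref{eq:limit}).

\begin{claim}\label{claim:straight}
We have $\int e_s\,d\Pi\to0$ as $s\to\infty$.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim:straight}]
Let $\chi(t,y)=\sqrt{t^2+|y|^2}$ for $t\le-1$. A direct computation gives
\begin{equation*}
\frac{d^2}{dt^2}\chi(t,\gamma)=\frac{|t\dot\gamma-\gamma|^2+|\gamma|^2|\dot\gamma|^2-\langle\gamma,\dot\gamma\rangle^2}{\chi^3}+\langle\nabla_y\chi,\ddot\gamma\rangle\ge\frac{|t\dot\gamma-\gamma|^2}{\chi^3}+\langle\nabla_y\chi,\ddot\gamma\rangle .
\end{equation*}
The integral of the last term against $\Pi$ equals
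\begin{equation*}
\frac12\iint\big\langle\nabla_y\chi(t,\gamma)-\nabla_y\chi(t,\bar\gamma),\nabla\phi(\gamma-\bar\gamma)\big\rangle\,d\Pi\,d\Pi .
\end{equation*}
This is nonnegative, since $\chi(t,\cdot)$ is convex and $\nabla\phi(z)$ is a nonnegative multiple of $z$. Also $|\frac d{dt}\chi(t,\gamma)|\le1+|\dot\gamma|$, whose integral is bounded in $t$ by Claim \ref{claim:energy}. Integrating in time, we find
\begin{equation*}
\int\!\!\int_{-\infty}^{-1}\frac{|t\dot\gamma-\gamma|^2}{\chi(t,\gamma)^3}\,dt\,d\Pi<\infty .
\end{equation*}
Along almost every path, $V_s$ is bounded, and hence so is $\chi(t,\gamma(t))/|t|$ for $t\le-1$. At $t=-s$ we have $\gamma(t)/t=V_s-\gamma(0)/s$. Therefore
\begin{equation*}
\int_1^\infty|\dot\gamma(-\sigma)-V_\sigma|^2\,\frac{d\sigma}\sigma<\infty\qquad\Pi\text{-almost everywhere.}
\end{equation*}
Differentiating $se_s=\int_{-s}^0|\dot\gamma|^2dt-s|V_s|^2$ gives $\frac d{ds}(se_s)=|\dot\gamma(-s)-V_s|^2$. Thus
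\begin{equation*}
e_s=\frac{e_1}s+\int_1^s\frac\sigma s\,|\dot\gamma(-\sigma)-V_\sigma|^2\,\frac{d\sigma}\sigma\longrightarrow0
\end{equation*}
almost everywhere, by dominated convergence. Since $e_s\le20k$, the claim follows.
\end{proof}

Because $|V_s-w|^2\le20k$, the images of $\Pi$ under $V_s$ have uniformly integrable second moments. Along a sequence $s\to\infty$, which we now fix, they converge narrowly and with second moments to a measure $\pi$ of mass $p$. By (\ref{eq:variance}) and Claims \ref{claim:energy} and \ref{claim:straight},
\begin{equation*}
\int|v-a|^2\,d\pi(v)\ge(D_c-D)p^2>0\qquad\text{for every }a\in\R^d.
\end{equation*}
So $\pi$ is not a point mass. Hence there is a hyperplane $H$ with $\pi(H)=0$ whose two sides have masses $p_1,p_2>0$. Partition $\cX$ into $\Gamma_1^s$ and $\Gamma_2^s$ according to the side on which $V_s$ lies, assigning $H$ itself to the first side. Then $\Pi(\Gamma_i^s)\to p_i$.

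We check that the interaction between these groups is negligible. For $-s\le t\le0$,
\begin{equation*}
|\gamma(t)-tV_s|\le sr_s,\qquad r_s\coloneqq\frac{|\gamma(0)|}s+\sqrt{e_s},
\end{equation*}
and $r_s\to0$ in measure. Fix $\kappa\in(0,1)$. Call a path good if $r_s\le\kappa^2/2$ and $\operatorname{dist}(V_s,H)\ge\kappa$. For $-s\le t\le-\kappa s$, two good paths from different groups are at distance at least $2\kappa|t|-\kappa^2s\ge\kappa^2s$, which exceeds $1$ for large $s$. Consequently
\begin{equation*}
\limsup_{s\to\infty}\frac1s\int_{-s}^0\iint_{\Gamma_1^s\times\Gamma_2^s}|\phi(\gamma-\bar\gamma)|\,d\Pi\,d\Pi\,dt\le D\Big(\kappa+2\,\pi\big(\{\operatorname{dist}(\cdot,H)\le\kappa\}\big)\Big).
\end{equation*}
The right side tends to $0$ with $\kappa$. It follows that
\begin{equation*}
\int_{\Gamma_i^s}g_s\,d\Pi\le Dp_i^2+o(1),\qquad i=1,2.
\end{equation*}
Apply Claim \ref{claim:gain} with $f=p_2$ on $\Gamma_1^s$ and $f=p_1$ on $\Gamma_2^s$. In the limit,
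\begin{equation*}
\frac{D_c}2(2p_1p_2)^2\le2Dp_1^2p_2^2 .
\end{equation*}
Thus $D_c\le D$, a contradiction.
\end{proof}

\subsection{The Formation of a Flock}

In the next proposition $\ell$ is arbitrary, and (\ref{eq:spread}) is not assumed.

\begin{proposition}\label{prop:flock}
Suppose that $D>D_c$, and that $\phi\le0$ or $\Theta<\infty$. There are $c_1,C_1>0$, depending only on $\phi$, $\mu$ and $\nu$, such that
\begin{equation*}
\min\cB\le C_1(1+\ell^2)-c_1T\qquad\text{for all }T\ge1\text{ and }\ell>0 .
\end{equation*}
\end{proposition}

\begin{proof}
Choose $a\in\R^d$, a measure $\lambda\le\nu$ of mass $q>0$, and a probability measure $\rho$ such that
\begin{equation*}
\int|w-a|^2d\lambda<D'q^2,\qquad D'\coloneqq-\iint\phi(y-z)\,d\rho\,d\rho .
\end{equation*}
By truncation, we may take $\lambda$ and $\rho$ compactly supported. Choose $R$ so that $h=\mu(B_R)$ is close enough to $1$ to make
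\begin{equation*}
2c_1\coloneqq D'h^2q^2-h\int|w-a|^2d\lambda>0 .
\end{equation*}
Define a plan as follows. Each player of the subpopulation $\mu|_{B_R}\otimes\lambda$ independently draws $y$ with law $\rho$, travels at constant velocity to reach $a+\ell y$ at time $1$, and then follows $ta+\ell y$. All other players follow $x+tw$.

The interval $[0,1]$ contributes at most a constant times $1+\ell^2$ to the action. After time $1$, the kinetic cost and the self-interaction of the subpopulation together contribute $-c_1$ per unit time. The other players give mass at most $Q_\nu(\ell/t)$ to any ball of radius $\ell$. The interactions involving them therefore contribute at most $0$ if $\phi\le0$, and at most $\|\phi\|\int_0^\infty Q_\nu(\ell/t)\,dt\le2\ell\|\phi\|\sqrt\Theta$ if $\Theta<\infty$.
\end{proof}

\subsection{Uniqueness and Non-Uniqueness}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
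Rescale so that $\ell=1$. This turns $Q_\mu(\ell)$ into $Q_\mu(1)$.

(a) By Proposition \ref{prop:last} and Lemma \ref{lem:gap}, every equilibrium satisfies $M(t)\le(t-t_*)^{-2}$ for $t>t_*$. Since $M\le1$, we get $M(t)\le C/t^2$ with $C=4\max\{1,t_*^2\}$. In turn, $\beta(0)\le2k\sqrt C$.

By (\ref{eq:early}) and (\ref{eq:cover}), there is $\delta_0>0$, depending only on $\phi$ and $\nu$, such that $Q_\mu(1)\le\delta_0$ implies $M(t)\le\delta$ for $t\le t_*$ as well. Lemma \ref{lem:gap} with $t_0=0$ then gives $M(t)\le\varepsilon/t^2$ for every equilibrium. Since $16k\varepsilon<1$, Theorem \ref{thm:hardy} gives uniqueness and purity. Existence follows from Proposition \ref{prop:exist}.

(b) A minimizer of the action is an equilibrium. For large $T$, Proposition \ref{prop:flock} shows that it satisfies
\begin{equation*}
-\frac{\|\phi\|}2\int_0^TM\,dt\le\min\cB\le-\frac{c_1T}2 .
\end{equation*}
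This is the first assertion, with $c=c_1/\|\phi\|$. If $Q_\mu(1)$ is small, Proposition \ref{prop:dispersing} gives an equilibrium with $M(t)\le1/t^2$, and hence with $\int_0^TM\,dt\le2$. The two equilibria differ once $cT>2$.
\end{proof}

\section{The Necessity of the Exponent Two}

We finally show that, for $d\ge3$, the horizon-free part of Theorem \ref{thm:horizon} has the correct dependence on $\nu$. Let $c^*(\nu)$ be the supremum of those $c\ge0$ for which the game with $\Psi=0$ has a unique Nash equilibrium for all $\mu$, $T$, $\ell$ and all interactions $\Phi$ of range $\ell$ with $\ell^2\|\nabla^2\Phi\|\le c$.

\begin{theorem}\label{thm:necessary}
Let $d\ge3$. For every probability measure $\nu$,
\begin{equation*}
\frac{10^{-4}}\Theta\le c^*(\nu)\le\frac6\Theta .
\end{equation*}
In particular, $c^*(\nu)>0$ if and only if $Q_\nu(r)=O(r^2)$ as $r\to0$.
\end{theorem}

\begin{proof}
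The lower bound is Theorem \ref{thm:horizon}. For the upper bound, fix $D>D_c$ and let
\begin{equation*}
\phi(z)=-D\big((1-|z|^2)^+\big)^3 .
\end{equation*}
This function is $C^2$ and attractive, it has depth $D$, and $\|\nabla^2\phi\|=6D$. Let $\mu$ be uniform on $B_1$, so that $Q_\mu(r)\le r^d$. By Proposition \ref{prop:flock}, we can fix $T$ so that the game with interaction $\phi(\cdot/\ell)$ has $\min\cB\le-1$ for every $\ell\le1$.

Consider the interactions $\Phi=\theta\phi(\cdot/\ell)$ with $0\le\theta\le1$. For an equilibrium of any of these games, put $N=\sup_{t,y}|F(t,y)|$. As $-N\le F\le0$, we have $\beta(0)\le TN$, and (\ref{eq:early}) gives
\begin{equation}\label{eq:N}
N\le D\sup_tM(t)\le D\big(\ell+T\sqrt{2N}\big)^d .
\end{equation}
Since $d\ge3$, there is $N_0\in(0,2/T)$ with $D(2T\sqrt{2N_0})^d<N_0$. Fix $\ell\le\min\{1,T\sqrt{2N_0}\}$. By (\ref{eq:N}), no equilibrium has $N=N_0$.

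Suppose the equilibrium were unique for every $\theta\in[0,1]$. All these equilibria lie in the compact set $\mathcal P$ corresponding to $\theta=1$. As in the proof of Proposition \ref{prop:exist}(ii), a limit of equilibria with $\theta_n\to\theta$ is an equilibrium for $\theta$, and the functions $F$ converge uniformly. Hence $N$ would be a continuous function of $\theta$. At $\theta=0$ we have $N=0$. At $\theta=1$ the equilibrium minimizes the action, so $-TN/2\le\min\cB\le-1$, and $N\ge2/T>N_0$. Thus $N$ would take the value $N_0$, which is impossible.

Uniqueness therefore fails for some $\Phi$ with $\ell^2\|\nabla^2\Phi\|\le6D$. Let $D\downarrow D_c$ and use (\ref{eq:DcTheta}).
\end{proof}

\section{Conclusion}

For the quadratic Lagrangian and finite-range running interactions in dimension $d\ge3$, the restriction on the horizon in \cite{BR} can be dropped for all weak interactions exactly when the law of preferred velocities satisfies $Q_\nu(r)=O(r^2)$. In particular, it cannot be dropped for identical players. Under (\ref{eq:spread}), for an attractive interaction with no terminal cost and a dilute initial population, the threshold is exact:
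\begin{equation*}
\begin{dcases}
D<D_c:&\text{one Nash equilibrium for every }T,\\
D>D_c:&\text{at least two Nash equilibria for all large }T.
\end{dcases}
\end{equation*}
We have not settled the case $D=D_c$, the range $D_c/2\le D\le D_c$ for interactions that are not attractive, or the analogue of Theorem \ref{thm:necessary} for $d\le2$.

\end{document}
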